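# Odds, Symmetry, and the ROC Performance of Parts-Based Testing

Claude

*Autonomous unpublished manuscript*

**Abstract** An object can be detected by matching it whole or by verifying its parts in turn. Chang, Jin, Zhang, Borenstein, and Geman (2011) compared these strategies in a model with two parts on disjoint supports, conditionally independent pixels, and positive prior probability for every combination of parts. They showed that, as resolution increases, the area above the ROC curve of the parts-based test stays within a constant factor of the optimum, while that of the template is exponentially larger. Their proof rests on sharp large-deviation asymptotics. We will give a short proof whose only asymptotic tool is the ordinary central limit theorem. The first conclusion needs no limit at all. It follows by exchanging two images, holds at every resolution, and has an explicit constant that depends only on the prior. We assume that the two pixel distributions are distinct, share a support, and have a log-likelihood ratio with finite variance when a part is present. This is weaker than the original hypothesis.

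**Keywords** Parts · Composition · ROC performance · Template matching · Likelihood ratio · Bhattacharyya coefficient

## 1 Introduction

An observer is handed two noisy pictures and told that exactly one contains the letter L. The other may be blank, or it may contain a single bar. She gives each picture a score and points to the one that scores higher. This is the forced-choice experiment of psychophysics, and her chance of pointing to the wrong picture is the area above the ROC curve of her score (Green and Swets 1966; Bamber 1975).

Suppose that her scores are odds, and that they are never off by more than a fixed factor. She can then disagree with an ideal observer only when the two pictures carry comparable evidence. But on just those pairs the ideal observer is also wrong a fixed fraction of the time. Her error rate is therefore at most a fixed multiple of the ideal rate, however small that may be. We will see that this observation is half of the comparison theorem of Chang et al. (2011).

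**Parts, Templates, and Large Deviations** That theorem concerns an optimal test, a test that verifies parts in sequence, and an all-or-nothing template. The published proof estimates the three ROC areas separately. It splits the parts-based error into three cases, two of which split into three more, and reduces everything to tail probabilities. It then applies the theorem of Bahadur and Rao (1960) three times, once with a moving threshold. Sharp asymptotics are called for because equal exponential rates would not imply a bounded ratio.

ROC questions of this kind are also studied in the thesis of Zhang (2009, Chap. 2); see also Chang (2010). Our comparison is with the later journal proof, the only one we have examined. We know of no subsequent simplification.

**Comparing Statistics Before Estimating Errors** We will compare the parts-based and optimal statistics image by image. Their odds are positive combinations of the same three terms, so the forced-choice argument applies and no tail probability has to be estimated. For the template, we will identify a supermultiplicative sequence that controls the ratio of areas. It is then enough to show that the sequence diverges, which takes one application of the central limit theorem to each of two sums. The case analysis and the large-deviation theorem both disappear.

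The ingredients have a history. The three terms already occur in the calculations of Chang et al. So does the idea of confronting the template with an image that lacks exactly one part, and we keep their variables $v_i$ and $w_i$. The expression of the optimal ranking error as an expected minimum is known (e.g. Clémençon et al. 2008, Proposition 1 and Example 1). Replacing a minimum by a geometric mean is the Bhattacharyya bound (Kailath 1967; for ROC areas see Barrett et al. 1998; Shapiro 1999). Exponential tilting followed by normal approximation goes back to Cramér (1938), and supermultiplicativity is a standard route to his theorem (e.g. Cerf and Petit 2011). Our contribution is the pointwise comparison, together with an arrangement of these tools in which no exact rate has to be found.

In Sect. 2 we set out the model and the theorem, whose complete proof is in Appendix A. Section 3 extends the argument to many parts, visited in a data-dependent order, and removes the moment condition. Section 4 is a summary. Appendix B shows that the convention for counting ties does not matter.

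## 2 A World of Two Parts

We use the model of Chang et al. (2011). Latent variables $Z_1,Z_2\in\{0,1\}$ record the presence of two parts, with fixed prior $\pi_{z_1z_2}=P(Z_1=z_1,Z_2=z_2)$. The object is present when both parts are. The parts occupy disjoint subsets $S^1,S^2$ of a finite pixel set, with sizes $n_1,n_2\ge1$. Given $(Z_1,Z_2)$, the pixels are independent. They have density $p_1$ on the support of a part that is present, and density $p_0$ elsewhere.

Densities are with respect to any $\sigma$-finite measure, so probability mass functions are included. We assume that $p_0$ and $p_1$ define distinct distributions and are positive on the same set, to which we restrict attention. Put

$$R=\log\frac{p_1}{p_0},\qquad u_k(x)=\prod_{s\in S^k}\frac{p_0(x_s)}{p_1(x_s)}\quad(k=1,2).$$

Each decision rule thresholds a statistic, and Bayes' formula expresses each statistic through $u_1$ and $u_2$.

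**Optimal Decision Rule** The statistic is $\mathcal S_G(x)=P(Z_1=Z_2=1\mid x)$, and

$$\frac1{\mathcal S_G}-1=\frac{\pi_{01}u_1+\pi_{10}u_2+\pi_{00}u_1u_2}{\pi_{11}}.\tag{1}$$

**Template Matching** The statistic $\mathcal S_T$ is the same posterior probability, computed as if a part could never occur alone:

$$\frac1{\mathcal S_T}-1=\frac{\pi_{00}}{\pi_{11}}\,u_1u_2.\tag{2}$$

**Testing for Parts** The statistic is $\mathcal S_P(x)=P(Z_1=1\mid x_{S^1})\,P(Z_2=1\mid Z_1=1,x_{S^2})$. With $\alpha=(\pi_{00}+\pi_{01})/(\pi_{10}+\pi_{11})$ and $\beta=\pi_{10}/\pi_{11}$,

$$\frac1{\mathcal S_P}-1=(1+\alpha u_1)(1+\beta u_2)-1=\alpha u_1+\beta u_2+\alpha\beta\,u_1u_2.\tag{3}$$

**Foveal Limit** Let $P_1$ and $P_0$ be the densities of the image given that the object is present and absent, respectively. Let $X\sim P_1$ and $\tilde X\sim P_0$ be independent. The area above the ROC curve of a statistic $\mathcal S$ is

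$$\mathcal A_{\mathcal S}=P\big(\mathcal S(X)<\mathcal S(\tilde X)\big)+\tfrac12P\big(\mathcal S(X)=\mathcal S(\tilde X)\big)\tag{4}$$

(Bamber 1975). We write $\mathcal A_G,\mathcal A_T,\mathcal A_P$ for the three areas. The high-resolution, or "foveal," limit is $n=\min(n_1,n_2)\to\infty$.

**Theorem** *Suppose that all four probabilities $\pi_{z_1z_2}$ are positive and that $\int R^2p_1<\infty$. Let*

$$\theta=\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}},\qquad K=\max(\theta,1/\theta).$$

1. *For all $n_1$ and $n_2$, $\;1\le\mathcal A_P/\mathcal A_G\le K$.*
2. *There are $c>0$ and $m\ge1$, depending only on $\pi,p_0,p_1$, such that $\mathcal A_T/\mathcal A_P\ge c\,2^{n/m}$ whenever $n\ge m$.*

**Remarks**

1. Chang et al. state their theorem for $p_0=N(0,1)$ and $p_1=N(1,1)$. Their appendix allows any distinct pair for which $R$ has all exponential moments under both distributions. That condition implies ours, so both versions are covered. They also take $n_1/n_2$ to have a finite positive limit, which we do not need.
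2. The prior in their two-part simulations gives $K=12$. Independent parts give $K=1$.
3. Their paper counts ties as successes in its definition of the area and as errors in its calculations. There are almost surely no ties in the Gaussian model. In general, boundedness and exponential divergence hold under either convention (Appendix B).

*Proof* The right-hand sides of (1) and (3) are within constant factors of each other, and an exchange of two images transfers this comparison to the areas. For the second claim, $\mathcal A_G$ is at most of order $\rho^{2n}$, where $\rho=\int\sqrt{p_0p_1}$. The template does worse because, when $\tilde X$ contains one part, noise in the part common to both images can cancel the evidence from the other. Appendix A gives every step. □

## 3 Generalizations

**Many Parts and Saliency** Suppose that the object consists of $N\ge2$ binary parts on disjoint supports, with the same pixel model. Let $n$ be the size of the smallest support. As before, $\mathcal S_G$ is the posterior probability that all parts are present, and $\mathcal S_T$ is that probability given that all or none are. For an ordering $k_1,\dots,k_N$ of the parts, put

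$$\mathcal S_Q(x)=\prod_{i=1}^NP\big(Z_{k_i}=1\mid Z_{k_1}=\dots=Z_{k_{i-1}}=1,\ x_{S^{k_i}}\big).$$

The ordering substituted into this formula may be any measurable function of $x$. One example is the saliency ordering of Chang et al., so the following includes their Corollary 1.

**Corollary 1** *Fix $N\ge2$ and a prior that is positive on all of $\{0,1\}^N$, and suppose that $\int R^2p_1<\infty$. Then $\mathcal A_Q/\mathcal A_G$ is bounded by a constant depending only on the prior, and $\mathcal A_T/\mathcal A_Q\to\infty$ exponentially fast in $n$.*

*Proof* For a fixed ordering, $1/\mathcal S_Q=\prod_i(1+\alpha_iu_{k_i})$, where each $\alpha_i>0$ depends only on the prior and the ordering. Hence $1/\mathcal S_Q-1$ and $P_0/P_1$ are positive combinations of the same $2^N-1$ products $\prod_{k\in J}u_k$, $J\neq\emptyset$. There are finitely many orderings, so their ratio lies between two positive constants, however the ordering is chosen. Part (i) of the lemma in Appendix A gives the first claim.

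For the second, (6) holds with $(2^N-1)^2$ in place of $9$. Inequality (7) is unchanged, with $n'\ge n$ now the total size of the other $N-1$ supports. Part (ii) of the lemma finishes the proof. □

**Heavy Tails** The moment condition is only a convenience.

**Corollary 2** *The theorem and Corollary 1 remain true without the assumption $\int R^2p_1<\infty$.*

*Proof* The assumption is used only after (8), to show that $\liminf_kP(W_k>2\sqrt k)>0$. Here $W_k$ is a sum of $k$ iid symmetric variables $w_i$ that are not almost surely zero. We use a standard truncation. Choose $M$ with $P(0<|w_1|\le M)>0$, and let $W_k'$ be the sum of the terms with $|w_i|\le M$. Reversing the signs of the other terms preserves the joint law, so

$$P(W_k>2\sqrt k)\ge\tfrac12P(W_k'>2\sqrt k).$$

The right-hand side has a positive limit, by the central limit theorem. □

## 4 Summary and Conclusion

The parts-based statistic has a term for every way in which the object can be absent. It may weight these terms incorrectly, but incorrect weights cost only a constant factor in the area above the ROC curve. The template omits the terms in which some parts are present and others are not, and the omission costs an exponential factor.

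We have proved both facts for binary parts with disjoint supports and a positive prior. We have not treated parts with multiple poses, which are the subject of Corollaries 2 and 3 of Chang et al.

## Appendix A

**Proof of the Theorem** Let $\lambda=P_0/P_1$. Since $P_0$ is a mixture over the three ways in which the object can be absent,

$$\lambda=\frac{\pi_{01}u_1+\pi_{10}u_2+\pi_{00}u_1u_2}{\pi_{01}+\pi_{10}+\pi_{00}}.\tag{5}$$

Let $X$ and $Y$ be independent images, *both* with density $P_1$, and put

$$B=\tfrac12E\min\{\lambda(X),\lambda(Y)\}>0,\qquad\rho=\int\sqrt{p_0p_1}\in(0,1].$$

Finally, take independent pixels $a_i,\tilde a_i,b_i\sim p_1$ and $\tilde b_i\sim p_0$, for $i\ge1$. Put

$$v_i=R(\tilde b_i)-R(b_i),\qquad w_i=R(\tilde a_i)-R(a_i),$$

and let $V_k$ and $W_k$ be the sums of the first $k$ terms of these sequences.

**Lemma**

(i) *If a statistic satisfies $c_-\lambda\le1/\mathcal S-1\le c_+\lambda$ for constants $0<c_-\le c_+$, then $B\le\mathcal A_{\mathcal S}\le(c_+/c_-)B$.*

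(ii) *Let $g_k=\rho^{-2k}P(V_k+W_k>0)$. There is an integer $m\ge1$ such that $g_n\ge2^{\lfloor n/m\rfloor}$ for all $n\ge m$.*

We first deduce the theorem and then prove the lemma.

*First claim.* By (1) and (5), $1/\mathcal S_G-1$ is a constant multiple of $\lambda$, so (i) gives $\mathcal A_G=B$. The coefficients in (3), divided by those in (1), are

$$\alpha\pi_{11}/\pi_{01},\qquad1,\qquad\alpha\pi_{10}/\pi_{00}.$$

Thus (i) applies to $\mathcal S_P$, with $c_+/c_-$ equal to the largest of these numbers divided by the smallest. Since $\alpha$ lies between $\pi_{01}/\pi_{11}$ and $\pi_{00}/\pi_{10}$, the middle number lies between the other two, whose quotient is $\theta$. Hence $B\le\mathcal A_P\le KB$.

*Second claim.* By (5), $\sqrt\lambda\le\sqrt{u_1}+\sqrt{u_2}+\sqrt{u_1u_2}$. A minimum is at most a geometric mean, so independence gives

$$B\le\tfrac12\big(E\sqrt{\lambda(X)}\big)^2\le\tfrac12\big(\rho^{n_1}+\rho^{n_2}+\rho^{n_1+n_2}\big)^2\le\tfrac92\rho^{2n}.\tag{6}$$

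By (2), $\mathcal S_T(x)$ is a strictly increasing function of $\sum_{s\in S^1\cup S^2}R(x_s)$. Fix a part whose support has size $n$, and let $n'\ge n$ be the size of the other support. With probability at least $\pi_*=\min(\pi_{01},\pi_{10})$, the image $\tilde X$ lacks the fixed part and contains the other. Given this, the sum for $\tilde X$ minus the sum for $X$ is distributed as $V_n+W_{n'}$. Since $W_{n'}-W_n$ is symmetric and independent of $V_n+W_n$,

$$\mathcal A_T\ge\pi_*P(V_n+W_{n'}>0)\ge\tfrac12\pi_*P(V_n+W_n>0)=\tfrac12\pi_*\rho^{2n}g_n.\tag{7}$$

Together, (6), (7), and $\mathcal A_P\le KB$ give $\mathcal A_T/\mathcal A_P\ge\pi_*g_n/(9K)$. The claim follows from (ii), with $c=\pi_*/(18K)$.

*Proof of (i).* Let $h(x,y)$ be $1$, $\frac12$, or $0$ according as $\mathcal S(x)$ is less than, equal to, or greater than $\mathcal S(y)$. Then

$$\mathcal A_{\mathcal S}=E\big[h(X,Y)\,\lambda(Y)\big],\qquad B=E\big[h(X,Y)\min\{\lambda(X),\lambda(Y)\}\big].$$

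The first identity is (4), since $P_0=\lambda P_1$. The second follows by exchanging $X$ and $Y$, since $h(x,y)+h(y,x)=1$. Wherever $h(x,y)>0$ we have

$$c_-\lambda(y)\le\frac1{\mathcal S(y)}-1\le\frac1{\mathcal S(x)}-1\le c_+\lambda(x),$$

so that $\lambda(y)/\min\{\lambda(x),\lambda(y)\}$ lies between $1$ and $c_+/c_-$. Comparing the two expectations proves (i).

*Proof of (ii).* The probability density $q=\sqrt{p_0p_1}/\rho$ satisfies

$$p_1=\rho\,q\,e^{R/2},\qquad p_0=\rho\,q\,e^{-R/2},$$

and therefore $p_1(b_i)p_0(\tilde b_i)=\rho^2e^{-v_i/2}q(b_i)q(\tilde b_i)$. Let $P^*$ be the law under which the $b_i$ and $\tilde b_i$ are drawn from $q$ instead, with everything else unchanged. Then

$$g_k=E^*\big[e^{-V_k/2}\,\mathbf 1\{V_k+W_k>0\}\big]\ \ge\ e^{\sqrt k/2}\;P^*\big({-2\sqrt k}<V_k<-\sqrt k\big)\;P\big(W_k>2\sqrt k\big).\tag{8}$$

The function $R$ has finite variance under $p_1$ by assumption, and under $q$ because $\int qe^{\pm R/2}=1/\rho$. Both variances are positive, since $p_0\ne p_1$. Under $P^*$, each of $v_i$ and $w_i$ is thus a difference of two iid variables of finite positive variance. By the central limit theorem, $V_k/\sqrt k$ and $W_k/\sqrt k$ have nondegenerate centered normal limits under $P^*$. The two probabilities on the right of (8) therefore have positive limits, and $g_k\to\infty$.

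Choose $m$ so that $g_k\ge2$ for all $k\ge m$. If the first $j$ terms $v_i+w_i$ have positive sum, and so do the next $k$, then all $j+k$ have positive sum. By independence, $g_{j+k}\ge g_jg_k$. Every $n\ge m$ is a sum of $\lfloor n/m\rfloor$ integers that are each at least $m$, so $g_n\ge2^{\lfloor n/m\rfloor}$. □

## Appendix B

**Other Conventions for Ties** Let $\mathcal A^<$ and $\mathcal A^\le$ denote (4) with the weight $\frac12$ replaced by $0$ and $1$, respectively. Always $\mathcal A^<\le\mathcal A\le\mathcal A^\le\le2\mathcal A$, and (7) is in fact a lower bound for $\mathcal A_T^<$. Boundedness and exponential divergence will therefore hold under both conventions once we show that $\mathcal A_G\le C\mathcal A_G^<$, with $C$ independent of the resolution.

Let $H=\{R>0\}$. Both $H$ and its complement have positive probability under $p_0$ and under $p_1$. Let $\delta$ be the least of these four probabilities. Fix a pixel $s\in S^1$, and let $F=\{\lambda(X)=\lambda(\tilde X)\}$ be the event of a tie. The joint density $P_1(x)P_1(y)\lambda(y)$ of $(X,\tilde X)$ is symmetric on $F$, so

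$$P(F)=P(F,\ X_s\in H)+P(F,\ \tilde X_s\notin H).$$

Redraw $X_s$ independently, given the latent variables. This preserves the law of $(X,\tilde X)$. On the first event on the right, the new value falls outside $H$ with probability at least $\delta$. That strictly lowers $\mathcal S_G(X)$ and turns the tie into a strict error. Hence $\delta P(F,\ X_s\in H)\le\mathcal A_G^<$.

Redrawing $\tilde X_s$ instead, so that it may fall in $H$ and raise $\mathcal S_G(\tilde X)$, gives the same bound for the second event. Thus $P(F)\le2\mathcal A_G^</\delta$, and $\mathcal A_G\le(1+1/\delta)\mathcal A_G^<$. □
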